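\documentclass[letterpaper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
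\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cv}{conv}
\DeclareMathOperator{\interior}{int}

\title{A Min--Max Proof of the Exponential Deterministic\\ Lower Bound for Goldstein Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begingroup\small
\noindent\textbf{Abstract.}\enspace
We give a short proof that a deterministic algorithm with a local oracle needs a number of calls exponential in the dimension to find a $(\delta,\epsilon)$-Goldstein stationary point of an $L$-Lipschitz function. The hard instance is a truncated min--max of affine functions. Its slopes are obtained by comparing the volumes of Euclidean balls, and its agreement with the oracle responses is a sign check. No concentration estimate, extension argument, or choice of auxiliary constants is needed. The proof recovers the theorem of Ding and Yuan in full, with a larger query budget, and extends its accuracy range from $\epsilon<L/3$ to $\epsilon<L/\sqrt2$. By their dimension-free upper bound, the constant $1/\sqrt2$ cannot be increased.

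\medskip
\noindent\textbf{Key words.}\enspace Goldstein stationarity, deterministic lower bounds, resisting oracle, piecewise affine functions

\medskip
\noindent\textbf{MSC codes.}\enspace 90C60, 90C56, 68Q25
\par\endgroup

\section{Introduction}
\label{sec:introduction}

When an objective $f:\RR^d\to\RR$ is only Lipschitz, finite-time guarantees are usually stated for a relaxed form of stationarity that goes back to Goldstein \cite{Goldstein}. A point is $(\delta,\epsilon)$-Goldstein stationary if the Clarke subgradients taken within distance $\delta$ of it have a convex combination of norm at most $\epsilon$. With randomization, such a point can be found at a query cost that does not depend on $d$ \cite{Zhang20,Davis22,TZS22}.

Without randomization, the cost is at least linear in $d$ \cite{DNN,TianSo}, and Jordan et al.\ \cite{DNN} asked whether it is polynomial. Kornowski \cite{Kornowski} and Ding and Yuan \cite{DY} independently showed that it is exponential. Both proofs first find a hidden direction by an estimate on a sphere. They then join small affine patches around the query points into one Lipschitz function, which requires quantitative control of the patches. This paper replaces the two steps by more elementary ones.

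\subsection{Contributions}

Let $L$ be the Lipschitz bound and $\Delta$ the bound on the initial gap. For $0<\delta<\Delta/L$ and $0<\epsilon<L/\sqrt2$, Theorem~\ref{thm:main} shows that no deterministic algorithm is guaranteed to succeed within $T$ calls when
\[
T+1\le\left(\frac{\sqrt{L^2-\epsilon^2}}{\epsilon}\right)^{(d-1)/2}.
\]
This contains \cite[Theorem~2.2]{DY}, with all of its conclusions, as a special case (Corollary~\ref{cor:DY}).

The main contribution is the proof. If $\bq_1,\ldots,\bq_N$ are the points produced by the algorithm, the hard instance is
\begin{equation}
f(\bx)=\max\left\{-\Delta,\ L\min_{1\le i\le N}\,\max_{1\le j\le N}\ip{\bg_{ij}}{\bx-\frac{\bq_i+\bq_j}{2}}\right\}
\label{eq:hard}
\end{equation}
for suitable unit vectors $\bg_{ij}$. These vectors exist because too few small balls cannot cover a large one. The function has the required form near $\bq_i$ because the matrix of affine functions in \eqref{eq:hard} has a strict saddle point at the entry $(i,i)$ there. Apart from the definitions, the proof uses only that volume in $\RR^{d-1}$ is subadditive and scales with the power $d-1$.

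As a by-product, we determine the dimension dependence on the interval $1/3\le\epsilon/L\le1/\sqrt2$ left open in \cite[Section~6.1]{DY}, except at its right endpoint (Corollary~\ref{cor:threshold}).

\subsection{Related work}

\paragraph{Linear lower bounds.}
Resisting oracles are classical \cite{NY}. The particular one used below, which reports the value zero and the same slope at every query, comes from the linear lower bounds of Jordan et al.\ \cite{DNN} and Tian and So \cite{TianSo}. So does the idea of letting the objective decrease along a hidden direction and truncating it from below.

\paragraph{Exponential lower bounds.}
The closest works are \cite{DY} and \cite{Kornowski}, and we keep their common plan: the hidden direction only has to avoid the directions of the pairwise differences of the queries. Ding and Yuan treat $\epsilon<L/3$ with the budget \eqref{eq:DY-budget} below. They later adapted their interpolation lemma to constrained problems \cite{DY2}. Kornowski \cite[Theorem~3.1]{Kornowski} obtains the bound $(L/(32\epsilon))^{d/2}$ for $\epsilon<L/32$ and $d\ge\lceil2\log_2(L/(8\epsilon))\rceil$. From his proof we also take the idea of allowing any slope of norm at most one whose component along the hidden direction is large enough. The observation that each pairwise difference has positive inner product with some such slope is his Lemma~4.2. Section~\ref{sec:comparison} compares the three arguments.

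\paragraph{Classical devices.}
Estimating a spherical cap by means of an enclosing Euclidean ball is standard in convex geometry; see \cite[Lecture~2]{Ball}. Taking a minimum of maxima of functions attached to pairs of points is familiar from the lattice form of the Stone--Weierstrass theorem \cite{Stone} and from representations of piecewise affine functions \cite{Ovchinnikov}. We use these ideas but no result from these sources.

\paragraph{Organization.}
Section~\ref{sec:model} fixes the model and states the results. Section~\ref{sec:construction} builds the function \eqref{eq:hard} for a given finite set, and Section~\ref{sec:lower} applies it to the run of an algorithm. Section~\ref{sec:discussion} contains the comparison with earlier proofs and the questions that remain.

\section{Problem formulation and complexity bounds}
\label{sec:model}

The definitions and the oracle model are those of \cite[Section~2]{DY}.

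\subsection{Notation and nonsmooth preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm, $\be_1$ for the first coordinate vector, and $\BB_\delta(\bx)$ for the closed ball with center $\bx$ and radius $\delta$. The Clarke subdifferential \cite{Clarke} of a Lipschitz function $f$ is
\begin{equation}
\begin{aligned}
\partial f(\bx)&=\{\bg\in\RR^d:\ip{\bg}{\bv}\le f^\circ(\bx;\bv)\text{ for all }\bv\in\RR^d\},\\
\text{where}\quad f^\circ(\bx;\bv)&=\limsup_{\by\to\bx,\ t\downarrow0}\frac{f(\by+t\bv)-f(\by)}{t}.
\end{aligned}
\label{eq:clarke}
\end{equation}
The Goldstein subdifferential is $\partial_\delta f(\bx)=\cv\bigcup_{\by\in\BB_\delta(\bx)}\partial f(\by)$. We call $\bx$ \emph{$(\delta,\epsilon)$-Goldstein stationary} when $\dist(\mathbf0,\partial_\delta f(\bx))\le\epsilon$.

\subsection{Function class and oracle model}

The class $\mathcal F_d(L,\Delta;\bx_0)$ consists of the $L$-Lipschitz functions $f:\RR^d\to\RR$ with $f(\bx_0)-\inf f\le\Delta$. A \emph{local oracle} answers a query $\bq$ with a locally Lipschitz function that equals $f$ on some neighborhood of $\bq$, and it does not reveal the neighborhood.

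A deterministic algorithm $A$ is given $d,L,\Delta,\bx_0,\delta,\epsilon$ and begins by querying $\bx_0$. Everything it does is determined by this input and by the germs of the responses at their query points. Thus two responses that coincide near the query point have the same effect. The algorithm may query any points, with repetitions, and may output a point it has never queried.

Let $\tau_A(f)$ be the number of calls, including the first, if $A$ returns a $(\delta,\epsilon)$-Goldstein stationary point of $f$. If it returns any other point or does not return, let $\tau_A(f)=+\infty$.

\subsection{Main theorem and consequences}

\begin{theorem}[Query complexity lower bound]
\label{thm:main}
Let $d\ge2$, $L,\Delta>0$, $\bx_0\in\RR^d$, $0<\delta<\Delta/L$, and $0<\epsilon<L/\sqrt2$. Suppose that the integer $T\ge1$ satisfies
\begin{equation}
T+1\le\left(\frac{\sqrt{L^2-\epsilon^2}}{\epsilon}\right)^{(d-1)/2}.
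\label{eq:budget}
\end{equation}
Then, for each deterministic algorithm $A$ with a local oracle, there is a piecewise affine $f\in\mathcal F_d(L,\Delta;\bx_0)$ such that:
\begin{enumerate}[(i)]
\item $\tau_A(f)>T$;
\item $\dist(\mathbf0,\partial_\delta f(\bq))>\epsilon$ whenever $\bq$ is queried in one of the first $T$ calls or is returned after at most $T$ calls;
\item $f(\bx_0)=0$, $\inf f=-\Delta$, and $\interior(\arg\min f)\ne\varnothing$.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:construction} and~\ref{sec:lower}. We first record two consequences.

\begin{corollary}[The theorem of Ding and Yuan]
\label{cor:DY}
Let $d\ge3$, $L,\Delta>0$, $\bx_0\in\RR^d$, $0<\delta<\Delta/L$, and $0<\epsilon<L/3$. The conclusions of Theorem~\ref{thm:main} hold for every integer $T\ge1$ with
\begin{equation}
T+1\le\left(\frac{L-\epsilon}{2\epsilon}\right)^{(d-2)/2}.
\label{eq:DY-budget}
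\end{equation}
\end{corollary}

\begin{proof}
In this range $1<(L-\epsilon)/(2\epsilon)<\sqrt{L^2-\epsilon^2}/\epsilon$, so \eqref{eq:DY-budget} implies \eqref{eq:budget}.
\end{proof}

The second consequence combines Theorem~\ref{thm:main} with two upper bounds from \cite{DY}, which are used nowhere else in this paper. A \emph{first-order oracle} returns the function value and one Clarke subgradient.

\begin{corollary}[The accuracy threshold]
\label{cor:threshold}
Fix $L,\Delta>0$, $0<\delta<\Delta/L$, and $0<\epsilon<L$. As $d\to\infty$, the optimal worst-case number of first-order calls of a deterministic algorithm on $\mathcal F_d(L,\Delta;\bx_0)$ is $\exp(\Theta(d))$ if $\epsilon<L/\sqrt2$, and is bounded if $\epsilon>L/\sqrt2$.
\end{corollary}

\begin{proof}
For $\epsilon<L/\sqrt2$, the base in \eqref{eq:budget} exceeds one. The hard instance is affine near the first $T$ queries, so the first-order responses there are determined by the local ones. Theorem~\ref{thm:main} therefore gives an exponential lower bound. By \cite[Theorem~2.3]{DY}, a deterministic algorithm succeeds with at most $1+(1+2\Delta/(\delta\epsilon))(1+4L/\epsilon)^d$ function values. For $L/\sqrt2<\epsilon<L$, by \cite[Proposition~5.3]{DY}, a deterministic algorithm succeeds with at most $2+\Delta L/(\delta(2\epsilon^2-L^2))$ first-order calls.
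\end{proof}

\section{A piecewise affine construction}
\label{sec:construction}

Throughout this section, $d\ge2$ and $0<\epsilon<L$. Put
\[
\theta=\epsilon/L,\qquad s=\sqrt{1-\theta^2},
\]
and let $\bq_1,\ldots,\bq_N\in\RR^d$ be $N\ge1$ distinct points with
\begin{equation}
N(N-1)\,\theta^{d-1}<s^{d-1}.
\label{eq:cardinality}
\end{equation}

\subsection{Overview of the construction}

We need a function that equals $L\ip{\be_1}{\bx-\bq_i}$ near each $\bq_i$ and decreases at a rate greater than $\epsilon$ along a single direction $-\bu$. Such a rate of decrease is preserved by maxima and minima. It is therefore enough to assemble the function from affine pieces that have this rate. We use one piece for each point, to supply the local form, and one for each ordered pair of distinct points, to separate them.

\subsection{Choice of direction and slopes}

\begin{lemma}[Separating slopes with a common direction]
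\label{lem:slopes}
There are unit vectors $\bu$ and $\bg_{ij}$, $1\le i,j\le N$, such that $\bg_{ii}=\be_1$ and
\begin{equation}
\ip{\bg_{ij}}{\bu}>\theta\quad\text{for all }i,j,
\qquad\qquad
\ip{\bg_{ij}}{\bq_j-\bq_i}>0\quad\text{for }i\ne j.
\label{eq:slopes}
\end{equation}
\end{lemma}

\begin{proof}
For $i\ne j$, let $\bw_{ij}=(\bq_j-\bq_i)/\norm{\bq_j-\bq_i}$. Let $\bP$ be the orthogonal projection onto $\be_1^\perp\cong\RR^{d-1}$. In this subspace, consider the $N(N-1)$ closed balls of radius $\theta$ centered at the points $-s\bP\bw_{ij}$. By \eqref{eq:cardinality}, their total volume is less than that of a ball of radius $s$. Hence some $\bz\in\be_1^\perp$ with $\norm{\bz}<s$ lies in none of them. Set
\[
\bu=\bz+\sqrt{1-\norm{\bz}^2}\,\be_1.
\]
Then $\norm{\bu}=1$ and $\ip{\be_1}{\bu}>\theta$, so $\bg_{ii}=\be_1$ satisfies \eqref{eq:slopes}.

For $i\ne j$, put $\bv=\bu+s\bw_{ij}$. The choice of $\bz$ gives $\norm{\bv}\ge\norm{\bP\bv}=\norm{\bz+s\bP\bw_{ij}}>\theta$. Since $\norm{\bv}^2=1+2s\ip{\bu}{\bw_{ij}}+s^2$ and $\theta^2=1-s^2$,
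\[
2\ip{\bv}{\bu}=\norm{\bv}^2+\theta^2>2\theta\norm{\bv},
\qquad
2s\ip{\bv}{\bw_{ij}}=\norm{\bv}^2-\theta^2>0.
\]
Thus $\bg_{ij}=\bv/\norm{\bv}$ satisfies \eqref{eq:slopes}.
\end{proof}

\subsection{A min--max interpolant}

With the vectors of Lemma~\ref{lem:slopes}, let $\mu=\min_{i,j}\ip{\bg_{ij}}{\bu}>\theta$ and define
\[
a_{ij}(\bx)=\ip{\bg_{ij}}{\bx-\frac{\bq_i+\bq_j}{2}},
\qquad
F(\bx)=\min_{1\le i\le N}\,\max_{1\le j\le N}a_{ij}(\bx).
\]

\begin{lemma}[Descent and local agreement]
\label{lem:minmax}
The function $F$ is $1$-Lipschitz and satisfies
\begin{equation}
F(\bx-t\bu)\le F(\bx)-\mu t\qquad(\bx\in\RR^d,\ t\ge0).
\label{eq:descent}
\end{equation}
For each $i$, we have $F(\bx)=\ip{\be_1}{\bx-\bq_i}$ on a neighborhood of $\bq_i$.
\end{lemma}

\begin{proof}
Each $a_{ij}$ is $1$-Lipschitz and satisfies \eqref{eq:descent}, and both properties pass to finite maxima and minima.

Fix $i$. By \eqref{eq:slopes},
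\[
a_{ij}(\bq_i)<0=a_{ii}(\bq_i)<a_{ji}(\bq_i)\qquad(j\ne i).
\]
By continuity, the inequalities $a_{ij}<a_{ii}<a_{ji}$ hold for all $j\ne i$ on a neighborhood of $\bq_i$. There the maximum of row $i$ is $a_{ii}$, while the maximum of any other row $j$ is at least $a_{ji}>a_{ii}$. Hence $F(\bx)=a_{ii}(\bx)=\ip{\be_1}{\bx-\bq_i}$ on that neighborhood.
\end{proof}

\subsection{Truncation}

\begin{proposition}[A hard function for a finite set]
\label{prop:hard}
Let $\Delta>0$ and $0<\delta<\Delta/L$. The piecewise affine function $f=\max\{-\Delta,LF\}$ is $L$-Lipschitz, with $\inf f=-\Delta$ and $\interior(\arg\min f)\ne\varnothing$. For each $i$,
\[
f(\bx)=L\ip{\be_1}{\bx-\bq_i}\ \text{ near }\bq_i,
\qquad\text{and}\qquad
\dist(\mathbf0,\partial_\delta f(\bq_i))>\epsilon.
\]
\end{proposition}

\begin{proof}
The Lipschitz bound follows from Lemma~\ref{lem:minmax}. By \eqref{eq:descent}, the open set $\{LF<-\Delta\}$ is nonempty, and on it $f$ takes its least value $-\Delta$.

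On the open set $U=\{LF>-\Delta\}$ we have $f=LF$. This set contains $\BB_\delta(\bq_i)$, because $F(\bq_i)=0$ and $L\delta<\Delta$. Lemma~\ref{lem:minmax} now gives the form of $f$ near $\bq_i$. For $\by\in U$, \eqref{eq:descent} gives $f^\circ(\by;-\bu)\le-L\mu$, so by \eqref{eq:clarke} every $\bg\in\partial f(\by)$ satisfies $\ip{\bg}{\bu}\ge L\mu$. Convex combinations preserve this inequality. As $\bu$ is a unit vector, $\dist(\mathbf0,\partial_\delta f(\bq_i))\ge L\mu>L\theta=\epsilon$.
\end{proof}

\section{The deterministic lower bound}
\label{sec:lower}

It remains to apply Proposition~\ref{prop:hard} to the points generated by the standard resisting oracle.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run $A$ for at most $T$ calls, answering each query $\bq$ with the function $\bx\mapsto L\ip{\be_1}{\bx-\bq}$. After the last answered call, $A$ either returns a point, asks for call $T+1$, or computes forever. Let $S=\{\bq_1,\ldots,\bq_N\}$ be the set of answered query points, together with the returned point if there is one. Then $\bx_0\in S$ and $N\le T+1$. By \eqref{eq:budget},
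\[
N(N-1)<(T+1)^2\le(s/\theta)^{d-1},
\]
which is \eqref{eq:cardinality}. Let $f$ be the function that Proposition~\ref{prop:hard} gives for $S$. Since $\bx_0\in S$, we have $f(\bx_0)=0$. Thus $f\in\mathcal F_d(L,\Delta;\bx_0)$ and (iii) holds.

Every answer given above coincides with $f$ near its query point. By induction on the number of calls, the run of $A$ on $f$ therefore makes the same queries, and it behaves in the same way after the last answered call. All points mentioned in (ii) thus belong to $S$, and (ii) follows from Proposition~\ref{prop:hard}. In particular, $A$ does not return a $(\delta,\epsilon)$-Goldstein stationary point within $T$ calls, which is (i).
\end{proof}

\section{Conclusions and discussion}
\label{sec:discussion}

The exponential lower bound follows from one volume comparison and one min--max formula. It already holds for piecewise affine objectives built from at most $(T+1)^2+1$ affine functions.

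\subsection{Comparison with the earlier proofs}
\label{sec:comparison}

\paragraph{The direction.}
In \cite[Lemma~3.1]{DY}, the direction is drawn from a sphere of codimension two. The probability of a bad choice is estimated through a Gaussian representation, a tail bound, and conditioning. In \cite[Lemma~4.1]{Kornowski}, the bad choices on such a sphere are enclosed in caps, and a separate bound on the surface measure of a cap is applied. Lemma~\ref{lem:slopes} lets the first coordinate of $\bu$ vary. The admissible directions then project onto a ball in $\RR^{d-1}$, and the directions excluded by one ordered pair project into a smaller ball. The vector $\bu+s\bw_{ij}$ that certifies avoidance is also, after normalization, the required slope.

\paragraph{The interpolant.}
In \cite[Lemma~3.2]{DY}, affine functions are penalized outside cylinders of a computed radius. The penalty raises the Lipschitz constant, and a further lemma \cite[Lemma~4.1]{DY} balances three scalar parameters against the budget. In \cite[Lemma~4.3]{Kornowski}, data on a union of small balls are extended by infimal convolution with a support function. This requires a choice of radius and a compatibility inequality between the balls, and the subgradients are then located by a separation argument. Lemma~\ref{lem:minmax} needs only the signs of $2(N-1)$ numbers at each point. No radius is computed, and every slope is a unit vector from the start.

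\subsection{Accuracy and remaining questions}

The constant $1/\sqrt2$ is the value of $\theta$ at which the two radii $\theta$ and $s$ in Lemma~\ref{lem:slopes} coincide. The ratio $\theta/s$ already appears at an intermediate step in the proof of \cite[Lemma~4.1]{Kornowski}, where it is then estimated with a loss of constant factors. The wider accuracy range here comes from avoiding such losses.

We do not determine the complexity at $\epsilon=L/\sqrt2$, nor the best exponential base below it. For example, at $\epsilon=L/8$, Theorem~\ref{thm:main} raises the base of the lower bound from $(7/2)^{1/2}\approx1.87$ to $63^{1/4}\approx2.82$, while the upper bound in \cite{DY} has base $33$. The factor $1/2$ in the exponent of \eqref{eq:budget} arises from counting pairs of queries, as it does in both earlier proofs. We do not know whether it can be removed.

\end{document}
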